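\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\B}{\mathcal{B}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\near}{\mathrm{near}}
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}

\title{Gap-free uniqueness for Ogita-Aishima's reduced equations\\ and gap-free convergence with a residual-based threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To handle multiple eigenvalues, Ogita-Aishima's refinement algorithm discards some of the equations that characterize a symmetric eigendecomposition. Shiroma and Yamamoto showed that the remaining equations determine the exact correction $F^*$ within a small ball, provided that $\|F^*\|_2$ lies below a bound depending on the dimension and the eigenvalue gaps. We remove both dependences. If $\|F^*\|_2\le 1/5$, the reduced equations have no other solution in their whole domain. If $\|F^*\|_2<1/\sqrt2$, they have no other solution in an explicit neighborhood, and the constant $1/\sqrt2$ is optimal. We also analyze the iteration itself, with its threshold replaced by a multiple of the residual norm. In exact arithmetic, it converges, ultimately quadratically, from every matrix within Frobenius distance $1/33$ of an orthogonal eigenvector matrix, whatever the eigenvalues are.
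\end{abstract}

\section{Introduction}
Suppose that we are given a symmetric matrix $A\in\mathbb{R}^{n\times n}$ and a nonsingular matrix $\tilde X$ whose columns approximate an orthonormal basis of eigenvectors of $A$. The task of eigendecomposition refinement is to find a correction $E$ for which the columns of $\tilde X(I+E)$ form such a basis exactly. It is a basic step in mixed precision eigensolvers and in tracking the eigenvectors of a slowly varying matrix.

The algorithm of Ogita and Aishima \cite{Ogita18} linearizes the equations for $E$ and solves them entry by entry. This requires dividing by differences of approximate eigenvalues. For two indices that belong to the same eigenvalue, the algorithm therefore drops the corresponding equation and imposes a symmetry condition, which singles out one exact correction $F^*$. Shiroma and Yamamoto \cite{SY20} asked why an equation can be dropped without harm. Using a contraction mapping, they proved that the reduced nonlinear system has no second solution close to the true one when $\|F^*\|_2$ is small enough.

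Their result depends on the smallest gap $\eta$ between distinct eigenvalues. The admissible size of $F^*$ in their proof tends to zero as $\eta\to0$ or $n\to\infty$, and the radius of uniqueness is below $\min\{\eta/3,\|F^*\|_2\}$. The convergence theory has the same limitation. For simple eigenvalues, the error bound quoted in \cite[Theorem 1]{Terao26a} assumes
\begin{equation}
\|E\|_2<\min\left\{\frac{\eta}{10\sqrt n\,\|A\|_2},\ \frac1{100}\right\}. \label{eq:known}
\end{equation}
Gaps also enter the hypotheses in \cite{Ogita18}, in the recent analysis for a subset of eigenvectors \cite{Terao26b}, and in the analysis of a related Newton-type method \cite{KMY}. Clustered eigenvalues have been treated by additional steps that solve smaller eigenproblems \cite{Ogita19,Shiroma19}.

In this paper, we give an analysis whose hypotheses involve neither $\eta$ nor $n$. Our main result, Theorem \ref{thm:main}, shows that the reduced system is equivalent to the full one on its entire domain if $\|F^*\|_2\le1/5$. It also shows that local uniqueness holds if $\|F^*\|_2<1/\sqrt2$, and can fail at $1/\sqrt2$. Under the standing assumption $\|E\|_2<1/3$ of \cite{SY20}, local uniqueness needs no further smallness condition. Our second result, Theorem \ref{thm:conv}, concerns the iteration. If the threshold that detects close eigenvalues is set to a fixed multiple of the residual norm, an initial error of at most $1/33$ in the Frobenius norm guarantees convergence. This covers multiple and arbitrarily clustered eigenvalues. The threshold differs from that of \cite{Ogita18}, and we assume exact arithmetic throughout.

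Eigenvector matrices are always understood to be orthogonal. We write $\|\cdot\|_2$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle Y,T\rangle=\mathrm{tr}(Y^\top T)$. The symbols $\circ$ and $\succeq$ denote the entrywise product and the positive semidefinite order, and $[Y,T]=YT-TY$.

\section{Ogita-Aishima's algorithm and the reduced equations}
\subsection{The refinement step}
Put $R=I-\tilde X^\top\tilde X$ and $S=\tilde X^\top A\tilde X$. Let $\|F\|_2<1$ and let $D$ be real and diagonal. Then $X=\tilde X(I+F)$ is an eigenvector matrix with $X^\top AX=D$ if and only if
\begin{align}
(I+F)^{-\top}(I+F)^{-1}&=I-R, \label{eq:orth}\\
N(F,D)\equiv(I+F)^{-\top}D(I+F)^{-1}-S&=0. \label{eq:diag}
\end{align}
Keeping only the terms of order at most one in $F$ gives $\tilde F+\tilde F^\top=R$ and $\tilde D-\tilde D\tilde F-\tilde F^\top\tilde D=S$. Accordingly, the algorithm computes
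\begin{equation}
\tilde d_i=\frac{s_{ii}}{1-r_{ii}},\qquad M=S-(I-R)\tilde D=\tilde X^\top(A\tilde X-\tilde X\tilde D), \label{eq:alg1}
\end{equation}
where $\tilde D=\mathrm{diag}(\tilde d_i)$, and then, for a threshold $\tau\ge0$,
\begin{equation}
\tilde f_{ij}=\begin{cases}m_{ij}/(\tilde d_j-\tilde d_i)&(|\tilde d_j-\tilde d_i|>\tau),\\ r_{ij}/2&(|\tilde d_j-\tilde d_i|\le\tau),\end{cases}
\qquad \tilde X'=\tilde X(I+\tilde F). \label{eq:alg2}
\end{equation}
The residual $M$ has zero diagonal, and $m_{ij}=s_{ij}+\tilde d_jr_{ij}$ for $i\ne j$. Hence $\tilde F+\tilde F^\top=R$ holds for every choice of $\tau$.

\subsection{The reduced equations for multiple eigenvalues}
The second case of (\ref{eq:alg2}) makes $\tilde F$ symmetric on pairs of close eigenvalues. The exact counterpart of this normalization is as follows.
\begin{Def}
A pair $(F^*,D^*)$ with $\|F^*\|_2<1$ and $D^*=\mathrm{diag}(d_i^*)$ is a \emph{normalized solution} if it satisfies (\ref{eq:orth}) and (\ref{eq:diag}), and $f_{ij}^*=f_{ji}^*$ whenever $d_i^*=d_j^*$.
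\end{Def}
We quote an existence result from \cite{Ogita18,Shiroma19}; see also \cite[Section 2.2]{SY20}.
\begin{Thm}\label{thm:exist}
If $X=\tilde X(I+E)$ is an eigenvector matrix and $\|E\|_2<1/3$, there is a normalized solution with $D^*=X^\top AX$.
\end{Thm}
Fix a normalized solution. As in \cite{SY20}, we consider two problems whose unknowns are a matrix $F$ with $\|F\|_2<1$ and a real diagonal matrix $D$. {\bf Problem P} consists of (\ref{eq:orth}), (\ref{eq:diag}) and
\begin{equation}
f_{ij}=f_{ji}\quad(d_i^*=d_j^*). \label{eq:sym}
\end{equation}
The reduced {\bf problem P$'$} consists of (\ref{eq:orth}), (\ref{eq:sym}) and
\begin{equation}
(N(F,D))_{ij}=0\quad(d_i^*\ne d_j^*\ \text{or}\ i=j). \label{eq:red}
\end{equation}
Entry by entry, these are the equations of \cite{SY20}, where the terms of higher order in $F$ are collected on the right-hand side.

\subsection{The questions considered here}
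The main theorem of \cite{SY20} states that, for sufficiently small $\|F^*\|_2$ and $\delta<\min\{\eta/3,\|F^*\|_2\}$, the pair $(F^*,D^*)$ is the only solution of {\bf P$'$} with $\|F-F^*\|_F^2+\|D-D^*\|_F^2\le\delta^2$. This leaves open how large $F^*$ may be, and whether false solutions exist outside the ball. Section \ref{sec:unique} addresses these two points. Since the answers do not involve $\eta$, one may also hope for a region of convergence that does not involve $\eta$. We obtain one in Section \ref{sec:conv}.

\section{Uniqueness analysis of the reduced equations}\label{sec:unique}
\subsection{The idea}
We keep the strategy of \cite{SY20}, which is to justify {\bf P$'$} by proving that its solution is unique. Let $(F,D)$ be any solution of {\bf P$'$} and put
\[
H=I+F^*,\quad K=I+F,\quad U=H^{-1}K,\quad \Theta=D-D^*,\quad N=N(F,D),\quad \rho=\|F^*\|_2.
\]
For $T\in\mathbb{R}^{n\times n}$, let $\B(T)$ be obtained by setting to zero all entries $t_{ij}$ with $d_i^*\ne d_j^*$. We call $T$ \emph{block diagonal} if $\B(T)=T$, or equivalently, if $T$ commutes with $D^*$. The map $\B$ is an orthogonal projection for $\langle\cdot,\cdot\rangle$. It preserves $\succeq$, does not increase the 2-norm, and commutes with left and right multiplication by block diagonal matrices.

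By (\ref{eq:red}), the symmetric matrix $N$ is block diagonal and has zero diagonal. Since $\Theta$ is diagonal,
\begin{equation}
\langle\Theta,N\rangle=0. \label{eq:perp}
\end{equation}
We will derive an identity which says that $\Theta$ and $N$ are nearly equal when $H$ and $K$ are close to $I$. Together with (\ref{eq:perp}), this forces both to vanish. The argument never divides by a difference of eigenvalues.

\subsection{Uniqueness on the whole domain}
\begin{Lem}\label{lem:id}
The matrix $U$ is orthogonal and
\begin{equation}
\B(U\Theta)=\B(H^\top NK). \label{eq:id}
\end{equation}
Moreover, if $\Theta=N=0$, then $F=F^*$.
\end{Lem}
\begin{proof}
Both $F$ and $F^*$ satisfy (\ref{eq:orth}), so $KK^\top=HH^\top$ and $U$ is orthogonal. Since $S=H^{-\top}D^*H^{-1}$,
\begin{equation}
H^\top NK=U^{-\top}D-D^*U=U\Theta+[U,D^*]. \label{eq:full}
\end{equation}
We have $\B([U,D^*])=0$, which gives (\ref{eq:id}).

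If $\Theta=N=0$, then $U$ is block diagonal by (\ref{eq:full}), so $\B(K)=\B(H)U$. The matrices $\B(K)$ and $\B(H)$ are symmetric by (\ref{eq:sym}), and positive definite because $\|F\|_2,\|F^*\|_2<1$. Now $\B(K)^2=\B(H)UU^\top\B(H)=\B(H)^2$, so $\B(K)=\B(H)$ and $U=I$.
\end{proof}

\begin{Lem}\label{lem:global}
If $\rho\le1/5$, then $\Theta=N=0$.
\end{Lem}
\begin{proof}
From $I\succeq FF^\top=(K-I)(K-I)^\top$, we get $K+K^\top\succeq KK^\top=HH^\top\succeq(1-\rho)^2I$. As $\B(K)$ is symmetric, it follows that
\begin{equation}
\B(K)\succeq\tfrac12(1-\rho)^2I. \label{eq:pos}
\end{equation}
The matrix $Y=\Theta-N$ is symmetric and block diagonal, so (\ref{eq:id}) gives $\langle Y,U\Theta-H^\top NK\rangle=0$. Substituting $U=K-F^*U$ and $H^\top=I+(F^*)^\top$, we obtain
\begin{equation}
\langle Y,K\Theta-NK\rangle=\langle Y,F^*U\Theta+(F^*)^\top NK\rangle. \label{eq:test}
\end{equation}
On the left, $K$ can be replaced with $\B(K)$, and transposition shows that $\langle Y,N\B(K)\rangle=\langle Y,\B(K)N\rangle$. Thus the left-hand side equals $\langle Y,\B(K)Y\rangle$. On the right, we use $\|K\|_2=\|H\|_2\le1+\rho$. Since $\|Y\|_F^2=\|\Theta\|_F^2+\|N\|_F^2$ by (\ref{eq:perp}), relations (\ref{eq:pos}) and (\ref{eq:test}) give
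\[
\tfrac12(1-\rho)^2\|Y\|_F^2\le\rho\|Y\|_F\bigl(\|\Theta\|_F+(1+\rho)\|N\|_F\bigr)\le\rho\sqrt{1+(1+\rho)^2}\,\|Y\|_F^2.
\]
For $\rho\le1/5$, the coefficient on the left is at least $8/25$ and that on the right is at most $\sqrt{61}/25$. Hence $Y=0$, and so $\Theta=N=0$.
\end{proof}

\subsection{The optimal condition for local uniqueness}
To treat larger $\rho$, we work with angles. For nonzero matrices, let $\angle(\cdot,\cdot)\in[0,\pi]$ be the angle defined by $\langle\cdot,\cdot\rangle$. For nonsingular $T$, set
\[
a(T)=\max_{Y\in\mathbb{R}^{n\times n}\setminus\{0\}}\max\{\angle(Y,TY),\ \angle(Y,YT)\}.
\]
This is Wielandt's singular angle, or Krein's deviation \cite{Krein,Chen}, applied to multiplication by $T$ on either side. The definition and the triangle inequality for angles give
\begin{equation}
a(T^\top)=a(T^{-1})=a(T),\qquad a(T_1T_2)\le a(T_1)+a(T_2). \label{eq:a1}
\end{equation}
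Both $TY$ and $YT$ lie within distance $\|T-I\|_2\|Y\|_F$ of $Y$, and they have the same norm as $Y$ if $T$ is orthogonal. Therefore
\begin{equation}
a(T)\le\arcsin\|T-I\|_2\quad(\|T-I\|_2<1),\qquad a(T)\le2\arcsin\frac{\|T-I\|_2}{2}\quad(T\text{ orthogonal}). \label{eq:a2}
\end{equation}

\begin{Lem}\label{lem:angle}
If $a(H)+\min\{a(K),a(U)\}<\pi/4$, then $\Theta=N=0$.
\end{Lem}
\begin{proof}
By (\ref{eq:a1}), $a(K)\le a(H)+a(U)$ and $a(U)\le a(H)+a(K)$. The hypothesis thus implies
\begin{equation}
a(H)+a(K)+a(U)<\pi/2. \label{eq:sum}
\end{equation}
Observe that if $Y\neq0$ is block diagonal and $\angle(Y,T)<\pi/2$, then $\B(T)\ne0$ and $\angle(Y,\B(T))\le\angle(Y,T)$. Indeed, $\langle Y,\B(T)\rangle=\langle Y,T\rangle>0$ and $\|\B(T)\|_F\le\|T\|_F$.

Let $V$ be the common value in (\ref{eq:id}). If $\Theta\ne0$, the observation gives $V\ne0$ and $\angle(\Theta,V)\le a(U)$. If $N\ne0$, it gives $V\ne0$ and
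\[
\angle(N,V)\le\angle(N,H^\top N)+\angle(H^\top N,H^\top NK)\le a(H)+a(K).
\]
So if one of $\Theta$ and $N$ is nonzero, then $V\ne0$, and both are nonzero. In that case $\angle(\Theta,N)<\pi/2$ by (\ref{eq:sum}), contradicting (\ref{eq:perp}).
\end{proof}

In the setting of Theorem \ref{thm:exist}, we can bound $a(H)$ without knowing $\rho$.
\begin{Lem}\label{lem:E}
The normalized solution of Theorem \ref{thm:exist} satisfies $a(H)\le2\arcsin\frac13$ and $\|H^{-1}\|_2\le\frac32$.
\end{Lem}
\begin{proof}
The eigenvector matrices $\tilde X(I+E)$ and $\tilde XH$ belong to the same $D^*$. Hence $H=(I+E)Q$ with $Q$ orthogonal and block diagonal. This gives $\|H^{-1}\|_2\le3/2$ and $I+\B(E)=\B(H)Q^\top$. Let $Q^\top x=e^{\mathrm{i}\varphi}x$ with $x\in\mathbb{C}^n$, $\|x\|_2=1$ and $|\varphi|\le\pi$. Then
\[
e^{\mathrm{i}\varphi}\,\bar x^\top\B(H)x=1+\bar x^\top\B(E)x.
\]
Here $\bar x^\top\B(H)x>0$ and $|\bar x^\top\B(E)x|<1/3$, so $|\varphi|\le\arcsin\frac13$. Since $Q$ is normal, $\|Q-I\|_2$ is the largest of the numbers $2\sin(|\varphi|/2)$. By (\ref{eq:a2}), both $a(Q)$ and $a(I+E)$ are at most $\arcsin\frac13$, and (\ref{eq:a1}) completes the proof.
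\end{proof}

The next lemma shows that discarding equations can indeed create false solutions.
\begin{Lem}\label{lem:ex}
For every $\rho\in[1/\sqrt2,1)$, there are $A,\tilde X\in\mathbb{R}^{4\times4}$ and a normalized solution with $\|F^*\|_2=\rho$ such that every neighborhood of $(F^*,D^*)$ contains a solution of {\bf P$'$} that does not solve {\bf P}.
\end{Lem}
\begin{proof}
Choose $c\in[1/\sqrt2,\sqrt2)$ with $1-\sqrt2c+c^2=\rho^2$. Using $2\times2$ blocks, define
\[
L=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \Phi_t=\frac\pi4I+tL,\quad
K_t=c\begin{pmatrix}\cos\Phi_t&-\sin\Phi_t\\ \sin\Phi_t&\cos\Phi_t\end{pmatrix},\quad
A=\begin{pmatrix}I&0\\0&-I\end{pmatrix},
\]
and put $\tilde X=K_0^{-1}$, $F_t=K_t-I$ and $D_t=A/\cos2t$. The matrix $K_t/c$ is orthogonal and its diagonal blocks are symmetric. The eigenvalues of $K_0$ are $ce^{\pm\mathrm{i}\pi/4}$, so $\|F_0\|_2=\rho$. Thus $(F_0,D_0)$ is a normalized solution. For small $t$, we have $\|F_t\|_2<1$, and $F_t$ satisfies (\ref{eq:orth}) and (\ref{eq:sym}).

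Since $L^2=I$, we have $\sin2\Phi_t=(\cos2t)I$ and $\cos2\Phi_t=-(\sin2t)L$. Therefore
\[
K_t^{-\top}D_tK_t^{-1}=\frac1{c^2\cos2t}\begin{pmatrix}\cos2\Phi_t&\sin2\Phi_t\\ \sin2\Phi_t&-\cos2\Phi_t\end{pmatrix}
=\frac1{c^2}\begin{pmatrix}-(\tan2t)L&I\\ I&(\tan2t)L\end{pmatrix}.
\]
The value at $t=0$ is $S$. Hence $N(F_t,D_t)=c^{-2}(\tan2t)\,\mathrm{diag}(-L,L)$. For small $t\ne0$, this satisfies (\ref{eq:red}) and violates (\ref{eq:diag}).
\end{proof}

Collecting these lemmas, we obtain our main theorem.
\begin{Thm}\label{thm:main}
Let $A$ be any real symmetric matrix, let $(F^*,D^*)$ be a normalized solution, and put $\rho=\|F^*\|_2$. A solution $(F,D)$ of {\bf P$'$} equals $(F^*,D^*)$, and hence solves {\bf P}, in each of the following cases.
\begin{itemize}
\item[(i)] $\rho\le1/5$.
\item[(ii)] $\arcsin\rho+\arcsin\|F\|_2<\pi/4$.
\item[(iii)] $\rho<1/\sqrt2$ and $\|F-F^*\|_2<2(1-\rho)\sin\bigl(\frac\pi8-\frac12\arcsin\rho\bigr)$.
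\item[(iv)] $(F^*,D^*)$ is given by Theorem \ref{thm:exist} and $\|F-F^*\|_2\le1/15$.
\end{itemize}
The constant $1/\sqrt2$ is optimal: for each $\rho\in[1/\sqrt2,1)$, there is an instance in which {\bf P} and {\bf P$'$} are not equivalent on any neighborhood of $(F^*,D^*)$.
\end{Thm}
\begin{proof}
By Lemma \ref{lem:id}, it suffices to show $\Theta=N=0$. Case (i) is Lemma \ref{lem:global}. In the other cases, we verify the hypothesis of Lemma \ref{lem:angle} using (\ref{eq:a2}) and $U-I=H^{-1}(F-F^*)$. In case (ii), $a(H)+a(K)<\pi/4$. In case (iii), $\|H^{-1}\|_2\le1/(1-\rho)$ gives $a(U)<\pi/4-\arcsin\rho\le\pi/4-a(H)$. In case (iv), Lemma \ref{lem:E} gives $\|U-I\|_2\le1/10$ and
\[
a(H)+a(U)\le2\arcsin\tfrac13+2\arcsin\tfrac1{20}<0.680+0.101<\pi/4.
\]
The last assertion is Lemma \ref{lem:ex}.
\end{proof}
None of the four cases restricts $D$. Case (i) contains the theorem of \cite{SY20} and replaces its ball with the whole domain of {\bf P$'$}. We do not claim that the constant $1/5$ or the radii in (ii)--(iv) are optimal.

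\section{Convergence analysis with a residual-based threshold}\label{sec:conv}
\subsection{The idea}
We now study the iteration (\ref{eq:alg1}), (\ref{eq:alg2}) with the threshold
\begin{equation}
\tau=8\|M\|_F, \label{eq:tau}
\end{equation}
which costs $O(n^2)$ operations. The choice in \cite{Ogita18} is $2(\|S-\tilde D\|_2+\|A\|_2\|R\|_2)$. Our proof uses a geometric decrease of $\tau$ at every step, and does not cover that choice.

Call $(i,j)$ a \emph{far} pair if $|\tilde d_j-\tilde d_i|>\tau$, and a \emph{near} pair otherwise. Every matrix splits accordingly as $T=T^\far+T^\near$. The rotational error on near pairs is left uncorrected. It contributes little to the next residual, however, because it is multiplied by an eigenvalue difference of order at most $\tau$. So $\tau$ decreases, and the gaps are resolved from the largest to the smallest. A decreasing cutoff is used in a similar way to avoid small denominators in the similarity renormalization of G{\l}azek and Wilson \cite{GW}.

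The difficulty is that a pair may stay near for arbitrarily many steps, during which its error could grow. We exclude this by an energy estimate summed over all steps.

\subsection{Estimates for one step}
Let $X$ be an eigenvector matrix and $\Lambda=X^\top AX=\mathrm{diag}(\mu_i)$. Define
\[
G=X^\top\tilde X=I+Z,\quad C=[\Lambda,Z],\quad \Gamma=\tilde D-\Lambda=\mathrm{diag}(\gamma_i),\quad W=\Lambda G-G\tilde D=C-G\Gamma,
\]
and put $\epsilon=\|Z\|_F=\|\tilde X-X\|_F$ and $e=\|\tilde F\|_F$. A prime marks the same quantity for $\tilde X'$, with $X$ unchanged. We have
\[
M=G^\top W,\qquad R=-Z-Z^\top-Z^\top Z=\tilde F+\tilde F^\top,\qquad Z'=Z+G\tilde F.
\]
Throughout this subsection, we assume (\ref{eq:tau}) and $\epsilon\le1/30$. In particular, $\|R\|_F\le\min\{2.04\epsilon,2e\}$.

\begin{Lem}\label{lem:C}
We have $\|C\|_F\le0.13\tau$ and $|\gamma_j|\le0.005\tau$ for all $j$.
\end{Lem}
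\begin{proof}
Denote the $j$th columns of $G,Z,C,W$ by $g_j,z_j,c_j,w_j$. Since $g_j^\top w_j=m_{jj}=0$,
\begin{equation}
\|c_j\|_2^2=\|w_j\|_2^2+\gamma_j^2\|g_j\|_2^2. \label{eq:pyth}
\end{equation}
Since $c_{jj}=0$, we also have $\gamma_j\|g_j\|_2^2=g_j^\top c_j=z_j^\top c_j$. With $\|g_j\|_2\ge29/30$, this gives $|\gamma_j|\|g_j\|_2\le\|c_j\|_2/29$. Hence
\[
\|C\|_F\le1.001\|W\|_F\le1.001\cdot\frac{30}{29}\cdot\frac\tau8\le0.13\tau,\qquad |\gamma_j|\le\frac{30}{29^2}\|C\|_F\le0.005\tau.\qedhere
\]
\end{proof}
Equation (\ref{eq:pyth}) needs no bound on $\epsilon$, so $\|W\|_F\le\|C\|_F$ holds for every nonsingular $\tilde X$. The lemma also shows that
\begin{equation}
|\mu_i-\mu_j|\le1.01\tau\ \text{ on near pairs},\qquad 0<|\mu_i-\mu_j|\le1.01|\tilde d_i-\tilde d_j|\ \text{ on far pairs}. \label{eq:gaps}
\end{equation}

Next we express $Y=Z+\tilde F$, which is the leading part of $Z'$. On near pairs $\tilde f_{ij}=r_{ij}/2$, so
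\begin{equation}
Y^\near=\tfrac12(Z-Z^\top)^\near-\tfrac12(Z^\top Z)^\near. \label{eq:Ynear}
\end{equation}
From $M=G^\top C-(I-R)\Gamma$, we get $m_{ij}=(\mu_i-\mu_j)z_{ij}+(Z^\top C)_{ij}+r_{ij}\gamma_j$ for $i\ne j$. Thus, on far pairs,
\begin{equation}
y_{ij}=\frac{v_{ij}}{\tilde d_j-\tilde d_i},\qquad v_{ij}\equiv(Z^\top C)_{ij}+r_{ij}\gamma_j+(\gamma_j-\gamma_i)z_{ij}. \label{eq:Yfar}
\end{equation}
If $\tau=0$, then $C=\Gamma=0$ and $Y^\far=0$. The bounds on $Y^\far$ below are then trivial, so we may divide by $\tau$ in deriving them.

\begin{Lem}\label{lem:res}
The matrix $\tilde X'$ is nonsingular, $\tau'\le12\epsilon\tau$, and $\|R'\|_F\le6e^2$.
\end{Lem}
\begin{proof}
By Lemma \ref{lem:C}, the matrix $V=(v_{ij})$ satisfies
\[
\|V\|_F\le(0.13+2.04\cdot0.005+0.01)\epsilon\tau\le0.16\epsilon\tau,
\]
so $\|Y^\far\|_F\le0.16\epsilon$. The two terms in (\ref{eq:Ynear}) are skew-symmetric and symmetric, respectively, so $\|Y^\near\|_F^2\le\epsilon^2+\epsilon^4/4$. Using (\ref{eq:gaps}) for the commutator, we obtain
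\[
\|Y\|_F\le1.02\epsilon,\qquad \|[\Lambda,Y]\|_F\le1.01\bigl(\tau^2\|Y^\near\|_F^2+\|V\|_F^2\bigr)^{1/2}\le1.04\epsilon\tau.
\]
Furthermore,
\[
\tilde F=Y^\far-\bigl\{Z^\far+\tfrac12(Z+Z^\top)^\near\bigr\}-\tfrac12(Z^\top Z)^\near,
\]
and the term in braces has Frobenius norm at most $\epsilon$. Hence $e\le1.18\epsilon$. From $Z'=Y+Z\tilde F$, we get $\epsilon'\le1.02\epsilon+1.18\epsilon^2<0.04$, so $\tilde X'$ is nonsingular. The same formula and $[\Lambda,\tilde F]=[\Lambda,Y]-C$ give $C'=G[\Lambda,Y]+C\tilde F-ZC$. Therefore
\[
\|C'\|_F\le\bigl(\tfrac{31}{30}\cdot1.04+2.18\cdot0.13\bigr)\epsilon\tau\le1.36\epsilon\tau,\qquad
\tau'\le8\cdot1.04\|W'\|_F\le8\cdot1.04\|C'\|_F\le12\epsilon\tau.
\]
Finally, $\tilde F+\tilde F^\top=R$ implies $R'=-\tilde F^\top\tilde F+R\tilde F+\tilde F^\top R+\tilde F^\top R\tilde F$, so $\|R'\|_F\le5e^2+2e^3\le6e^2$.
\end{proof}

To control $\epsilon$, we measure the part of the error that lies on gaps comparable to $\tau$ or larger. Let
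\[
\omega_{ij}=\min\{1,|\mu_i-\mu_j|/\tau\},\qquad \Omega=(\omega_{ij}),\qquad \phi=\|\Omega\circ Z\|_F\le\epsilon,
\]
with $\Omega=0$ if $\tau=0$.

\begin{Lem}\label{lem:energy}
We have
\begin{equation}
(\epsilon')^2\le\epsilon^2-0.41e^2+0.04\phi^2+\epsilon^2\|R\|_F. \label{eq:energy}
\end{equation}
If also $\epsilon'\le1/30$, then
\begin{equation}
\phi^2\le3.3e^2+2.7(e')^2+\tfrac13(\phi')^2. \label{eq:phi}
\end{equation}
\end{Lem}
\begin{proof}
We first refine the bound on $\xi=\|Y^\far\|_F$. In (\ref{eq:Yfar}), split $Z^\top C=(Z^\near)^\top C+(Z^\far)^\top C$. If $(k,i)$ is near and $(i,j)$ is far, then $|\mu_k-\mu_j|\le1.01\tau+|\tilde d_i-\tilde d_j|$, and hence
\[
\frac{|\mu_k-\mu_j|}{|\tilde d_j-\tilde d_i|}\le\min\Bigl\{2.01,\frac{|\mu_k-\mu_j|}{\tau}\Bigr\}\le2.01\,\omega_{kj}.
\]
Thus $(Z^\near)^\top C$ contributes at most $2.01\sum_k|z_{ki}|\,\omega_{kj}|z_{kj}|$ to $|y_{ij}|$. By the Cauchy-Schwarz inequality, it contributes at most $2.01\epsilon\phi\le0.067\phi$ to $\xi$. By Lemma \ref{lem:C}, the other terms of (\ref{eq:Yfar}) contribute at most $0.14\|Z^\far\|_F+0.005\|R\|_F$. Since $\|Z^\far\|_F\le e+\xi$, we obtain $\xi\le0.14(e+\xi)+0.01e+0.067\phi$. Consequently,
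\begin{equation}
\xi\le0.18e+0.08\phi,\qquad\|Z^\far\|_F\le1.18e+0.08\phi. \label{eq:xi}
\end{equation}

Now expand
\[
(\epsilon')^2=\epsilon^2+2\langle Z+Z^\top Z,\tilde F\rangle+\|G\tilde F\|_F^2.
\]
We have $\langle Z,\tilde F\rangle=\langle Y,\tilde F\rangle-e^2$ and $\langle Z^\top Z,\tilde F\rangle=\frac12\langle Z^\top Z,R\rangle$. Also $\langle Y^\near,\tilde F\rangle=-\frac14\langle Z^\top Z,R^\near\rangle$ by (\ref{eq:Ynear}). With $\|G\tilde F\|_F^2\le1.07e^2$, these give
\[
(\epsilon')^2\le\epsilon^2-0.93e^2+2\xi e+\langle Z^\top Z,R-\tfrac12R^\near\rangle.
\]
The last term is at most $\epsilon^2\|R\|_F$, and $2\xi e\le0.36e^2+0.16e\phi\le0.52e^2+0.04\phi^2$. This proves (\ref{eq:energy}).

For (\ref{eq:phi}), we use $Z=Z'-G\tilde F$ to write
\begin{equation}
\phi^2\le3\|G\tilde F\|_F^2+\tfrac32\|\Omega\circ Z'\|_F^2\le3.3e^2+\tfrac32\|\Omega\circ Z'\|_F^2. \label{eq:phi2}
\end{equation}
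If $\tau'=0$, then $C'=0$, so $\Omega\circ Z'=0$ and we are done. Otherwise $0<\tau'\le0.4\tau$ by Lemma \ref{lem:res}. On pairs that are near for $\tilde X'$, (\ref{eq:gaps}) gives $|\mu_i-\mu_j|\le1.01\tau'\omega_{ij}'$, so $\omega_{ij}\le0.404\,\omega_{ij}'$. On the remaining pairs, we use $\omega_{ij}\le1$ and apply (\ref{eq:xi}) to $\tilde X'$. Hence
\[
\|\Omega\circ Z'\|_F^2\le(1.18e'+0.08\phi')^2+(0.404\phi')^2\le1.8(e')^2+0.2(\phi')^2,
\]
where we used $(x+y)^2\le\frac54x^2+5y^2$. Inserting this into (\ref{eq:phi2}) gives (\ref{eq:phi}).
\end{proof}

\subsection{Summation over the steps}
We can now combine the one-step estimates. The subscript $t$ refers to the $t$th iterate.
\begin{Thm}\label{thm:conv}
Let $A$ be any real symmetric matrix, and suppose that $\epsilon_0=\|\tilde X_0-X\|_F\le1/33$ for some eigenvector matrix $X$. Then the iteration (\ref{eq:alg1}), (\ref{eq:alg2}) with the threshold (\ref{eq:tau}) is well defined in exact arithmetic, and for all $t\ge0$,
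\begin{equation}
\|\tilde X_t-X\|_F\le1.1\epsilon_0,\qquad\|M_{t+1}\|_F\le14\epsilon_0\|M_t\|_F. \label{eq:conv}
\end{equation}
Moreover, $\tilde X_t$ converges to an eigenvector matrix $X_\infty$ with $X_\infty^\top AX_\infty=X^\top AX$. There is a constant $c_A$, depending only on $A$, such that $\|\tilde X_{t+1}-X_\infty\|_F\le c_A\|\tilde X_t-X_\infty\|_F^2$ for all large $t$.
\end{Thm}
\begin{proof}
Assume inductively that $\epsilon_t\le1.1\epsilon_0\le1/30$ for $0\le t\le T$, and put $\sigma=\sum_{t=0}^Te_t^2$. Summing (\ref{eq:phi}) over $t<T$ and adding $\phi_T^2\le\epsilon_T^2$, we get
\[
\sum_{t=0}^T\phi_t^2\le6\sigma+\frac13\sum_{t=0}^T\phi_t^2+\epsilon_T^2,\qquad\text{so}\qquad\sum_{t=0}^T\phi_t^2\le9\sigma+1.5\epsilon_T^2.
\]
Lemma \ref{lem:res} gives $\sum_{t=0}^T\epsilon_t^2\|R_t\|_F\le2.04\epsilon_0^3+6\sigma/900$. Summing (\ref{eq:energy}) over $t\le T$ now yields
\begin{equation}
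\epsilon_{T+1}^2\le\epsilon_0^2+2.04\epsilon_0^3+0.06\epsilon_T^2-\bigl(0.41-0.36-\tfrac6{900}\bigr)\sigma\le1.14\epsilon_0^2-0.04\sigma. \label{eq:total}
\end{equation}
Since $1.14<1.1^2$, the induction is complete. The second inequality of (\ref{eq:conv}) follows from Lemma \ref{lem:res}.

It remains to prove convergence. Put $u_t=\|R_t\|_F+\tau_t/\eta$, where we set $\eta=1$ if $A$ is a multiple of $I$. We have $\tau_t\to0$ by (\ref{eq:conv}) and $\|R_t\|_F\le2e_t\to0$ by (\ref{eq:total}), so $u_t\to0$. By (\ref{eq:gaps}), every denominator in (\ref{eq:alg2}) has modulus at least $\eta/1.01$, so $e_t\le u_t$. Lemma \ref{lem:res} then gives
\begin{equation}
u_{t+1}\le(6u_t+12\epsilon_t)u_t. \label{eq:u}
\end{equation}
As $12\epsilon_t\le0.4$, we have $u_{t+1}\le u_t/2$ for large $t$. Since $\|\tilde X_{t+1}-\tilde X_t\|_F\le1.04u_t$, the iterates converge to some $X_\infty$, and $\|\tilde X_t-X_\infty\|_F\le3u_t$ for large $t$. From $R_t\to0$ and $\|A\tilde X_t-\tilde X_t\Lambda\|_F=\|C_t\|_F\to0$, the limit is orthogonal and satisfies $AX_\infty=X_\infty\Lambda$.

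The quantity $u_t$ does not depend on $X$. For large $t$, we may therefore use (\ref{eq:u}) with $X_\infty$ in place of $X$, obtaining $u_{t+1}\le42u_t^2$. With this choice, $\|W_t\|_F\le\|C_t\|_F\le2\|A\|_2\|\tilde X_t-X_\infty\|_F$, and so $u_t\le(3+17\|A\|_2/\eta)\|\tilde X_t-X_\infty\|_F$. The last assertion follows with $c_A=126(3+17\|A\|_2/\eta)^2$.
\end{proof}

The gap $\eta$ thus enters only the final quadratic phase. The region of convergence and the bounds (\ref{eq:conv}) are the same for all spectra. For simple eigenvalues, this region contains the one defined by (\ref{eq:known}). Indeed, $\eta\le2\|A\|_2/(n-1)$ in that case, so (\ref{eq:known}) implies
\[
\|\tilde X-X\|_F=\|\tilde XE\|_F\le\frac{100}{99}\min\Bigl\{\frac1{5(n-1)},\frac{\sqrt n}{100}\Bigr\}\le\frac{\sqrt8}{99}<\frac1{33}.
\]

\end{document}
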